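# Nonparametric Identification in Index Models of Link Formation from a Single Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao (2020) showed that one large network identifies a nonparametric homophily function, the individual fixed effects and the shock distribution, provided that the shocks are i.i.d. and independent of all individual characteristics. We show that a single conditional quantile restriction can replace independence. The shock distribution may otherwise depend arbitrarily on covariates, fixed effects and further latent traits. Under the remaining assumptions of that paper, homophily is always identified up to location and scale, even with discrete covariates. The fixed effects are identified if and only if a non-lattice condition holds, and we give the sharp identified set when it fails. Gao's theorem is a special case. We also find the exact order of the identified set when the quantile restriction holds only approximately, and we extend the analysis to bounded fixed effects and to an unknown coupling function.

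**Keywords:** network formation, homophily, fixed effects, heteroskedasticity, quantile independence, nonparametric identification

# 1 Introduction

People differ in how many links they tend to form, and also in how predictable their links are. A newcomer may acquire friends largely by chance, while a long-time resident chooses them systematically. Two firms in one industry may know the value of a partnership much more precisely than two firms in different industries. If a model forces the same amount of noise on every pair, it attributes these differences to popularity or to a taste for similar partners.

The standard model of dyadic link formation is

$$D_{ij}=\mathbf 1\{w(X_i,X_j)+A_i+A_j\ge U_{ij}\},\tag{1}$$

where $w$ measures homophily in the observed characteristics $X_i$ and $A_i$ is an unobserved fixed effect. Graham (2017) studies (1) with linear $w$ and logistic shocks. Gao (2020, Theorem 1) leaves both $w$ and the shock distribution $F$ unknown, and identifies $(w,A,F^{-1})$ up to location and scale.[^1] His shocks are i.i.d. and independent of $(X,A)$, and $F$ is continuous and strictly increasing. His proof uses independence twice. It ranks fixed effects by degree, and it infers equal indices from equal linking probabilities. Both steps fail under heteroskedasticity.

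[^1]: Theorem, section and assumption numbers for Gao (2020) refer to the version dated May 15, 2018, arXiv:1710.11230.

This paper assumes only that the conditional $\tau$-quantile of $U_{ij}$ equals an unknown constant $q_\tau$ for each $\tau$ in a known nonempty set $T$. Taking $T=(0,1)$ gives independence, and $T=\{1/2\}$ gives median independence. Our main theorem describes the sharp identified set for every $T$. The homophily function and the restricted quantiles are always identified up to location and scale. The fixed effects are identified as well, unless the centered values of $w$ and $q$ are all integer multiples of one number. In that case they are identified up to an explicit family of periodic distortions. In particular, if homophily varies continuously with some covariate, one quantile reveals as much about $(w,A)$ as full independence does.

The main argument uses paths of length three. One quantile reveals only whether each pair's index lies above or below one threshold. Suppose that along a path $i,l,l',j$ the three indices are above, below and above it. Their alternating sum eliminates $A_l$ and $A_{l'}$, and compares $A_i+A_j$ with a new threshold that depends on the covariates along the path. Variation in homophily thus supplies the thresholds that the other quantiles would have supplied.

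We give three extensions. First, we let the quantile restriction fail by at most $\varepsilon$ and prove matching upper and lower bounds on the resulting ambiguity in the fixed effects. It is of order $\varepsilon$ when homophily varies continuously. With $K$ covariate groups it is $\varepsilon^{1-1/\nu+o(1)}$ for almost every $w$, where $\nu=K(K-1)/2$. Second, we allow the fixed effects to have bounded support. Third, we show that with independent shocks the non-lattice condition is also necessary and sufficient when $A_i+A_j$ is replaced by an unknown function, a case Gao (2020, Appendix D) discusses without a theorem.

This paper belongs to the literature on semiparametric link formation with fixed effects. Toth (2017) keeps independent shocks. Candelaria (2020) allows heteroskedasticity and identifies linear homophily coefficients, using a special regressor or a covariate with full support. He leaves quantile restrictions for future work. Gao, Li and Xu (2023) allow a nonseparable model, but require the linking probability to be monotone in a linear index and in scalar fixed effects. Zeleneev (2026) allows general latent interactions inside the index, and his main specification has a known link function common to all pairs. We need no special regressor, common link function or monotone linking probability. To our knowledge, identification of (1) from a quantile restriction alone is new.

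The paper also draws on the literature on binary response. Using a quantile restriction to reveal the sign of an index is due to Manski (1985, 1988), and independence at a set of quantiles is studied by Masten and Poirier (2018). In a cross section with discrete regressors, such a restriction typically gives only bounds (Komarova, 2013). Here the fixed effects provide the continuous variation that the regressors lack.

Three further ideas are borrowed. The recovery of linking probabilities from one network comes from the theory of exchangeable arrays (Aldous, 1981; see also Chatterjee, 2015), and Zeleneev (2026) uses it for identification. Our alternating sums adapt the tetrad differences of Charbonneau (2017) and Graham (2017). Recovering ratios by repeated comparison, and the periodic non-uniqueness of threshold representations, are familiar in measurement theory (Krantz et al., 1971; Suppes et al., 1989).

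Section 2 states the model and the main results. Section 3 deals with normalization, Section 4 proves the main results, and Section 5 presents the extensions. Section 6 concludes, and the Appendix contains the remaining proofs.

# 2 Basic Model and Main Results

## 2.1 Model Specification

We study (1) for individuals $i=1,2,\dots$, where:

- $D_{ij}=D_{ji}$, for $i\ne j$, is an observed link indicator.
- $X_i$ is an observed random vector with support $\mathcal X$. It may be discrete, continuous or mixed.
- $Z_i=(X_i,A_i,\xi_i)$ is the *type* of $i$. The scalar $A_i$ is unobserved, and so is $\xi_i$, which takes values in an unknown standard Borel space.
- $U_{ij}=U_{ji}$ is an unobserved real shock.
- $s_{ij}=w(X_i,X_j)+A_i+A_j$ is the index.

A *structure* consists of $w$ and the joint law of $(Z,U)$. If two structures give $(X,D)$ the same law, they can be realized on one probability space with the same $(X,D)$: draw both sets of unobservables from their conditional laws given the data. We call any such joint realization an *equivalent pair*, and mark its second member with tildes.

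The sharp identified set consists of the values taken by the second member when the first is the truth and both satisfy the maintained assumptions. Statements about realized fixed effects hold almost surely, for all individuals at once.

## 2.2 Nonparametric Homophily Setting

**Assumption 1** (Homophily Function)**.** *The function $w$ is symmetric and continuous on $\mathcal X^2$, and $w(x,x)=\theta$ for an unknown constant $\theta$.*

**Assumption 2** (Quantile Independence)**.**

*(i) Given all types, the shocks $(U_{ij})_{i<j}$ are independent, with unknown CDFs $F(\cdot\mid Z_i,Z_j)$ that are symmetric in the two types.*

*(ii) For a known nonempty set $T\subseteq(0,1)$ and unknown constants $q=(q_\tau)_{\tau\in T}$,*
$$Q_\tau(z,z'):=\inf\{u:F(u\mid z,z')\ge\tau\}=q_\tau\quad\text{for all }z,z'\text{ and all }\tau\in T.$$

**Assumption 3** (Random Sampling)**.** *The types $Z_i$ are i.i.d.*

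**Assumption 4** (Full Support)**.** *The support of $A_i$ given $X_i=x$ is $\mathbb R$ for every $x\in\mathcal X$.*

**Discussion of Assumptions**

Assumptions 1, 3 and 4 are those of Gao (2020), apart from the additional trait $\xi_i$. Section 5.2 relaxes Assumption 4.

Assumption 2 replaces his independence assumption. With $T=\{1/2\}$ it allows $U_{ij}=\sigma(Z_i,Z_j)e_{ij}$, where $\sigma$ is any positive symmetric measurable function and the $e_{ij}$ are i.i.d., independent of the types, with median zero. Shocks that share an individual may then be dependent. A noisy individual with a low fixed effect may also have more links than a predictable one with a higher fixed effect. The shape of the distribution may change across pairs too, and it may have atoms and gaps. What the assumption excludes is a trait that shifts the restricted quantile. Section 5.1 allows small shifts.

Fix $\tau_0\in T$ and $x_0\in\mathcal X$, and define the centered parameters
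$$w^\circ=w-\theta,\qquad q^\circ=q-q_{\tau_0},\qquad A_i^\circ=A_i-\tfrac12(q_{\tau_0}-\theta).$$
We call $(w,q)$ **non-lattice** if there is no $d>0$ such that all values of $w^\circ$ and $q^\circ$ lie in $d\mathbb Z$. We use the same term for $w$ alone. Let $G$ be the additive group generated by the *triad contrasts*
$$v(x;y,y',\tau)=w^\circ(x,y)+w^\circ(x,y')-w^\circ(y,y')+q^\circ_\tau\tag{2}$$
with $x=x_0$, $y,y'\in\mathcal X$ and $\tau\in T$. Let $\mathcal H$ be the set of odd increasing homeomorphisms $\gamma$ of $\mathbb R$ such that $\gamma(a+t)=\gamma(a)+t$ for all $a\in\mathbb R$ and $t\in G$.

**Theorem 1 (Sharp Identification under Quantile Independence).** *Suppose Assumptions 1–4 hold.*

*(i) In every equivalent pair, $(\tilde w^\circ,\tilde q^\circ)=c\,(w^\circ,q^\circ)$ for some $c>0$.*

*(ii) The sharp identified set for $(w,A,q)$ equals*
$$\{(cw+b_0,\ cA+a_0,\ cq+2a_0+b_0):a_0,b_0\in\mathbb R,\ c>0\}\tag{3}$$
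*if and only if $(w,q)$ is non-lattice.*

*(iii) In all cases, the sharp identified set consists of the triples for which there are $c>0$ and $\gamma\in\mathcal H$ such that $(\tilde w^\circ,\tilde q^\circ)=c\,(w^\circ,q^\circ)$ and*
$$\tilde A_i^\circ=c\left[\gamma\big(A_i^\circ+w^\circ(X_i,x_0)\big)-w^\circ(X_i,x_0)\right]\quad\text{for all }i.\tag{4}$$

Sections 3 and 4 contain the proof.

Theorem 1 of Gao (2020) follows by taking $T=(0,1)$. Then $q=F^{-1}$, which is non-lattice whenever $F$ is continuous. Part (ii) also gives the exact condition for i.i.d. shocks with an arbitrary $F$. For example, shocks supported on $\{0,1,\sqrt2\}$ suffice for every $w$.

When $T$ is a single point, the condition concerns $w$ alone. It holds if the range of $w$ contains an interval, or if two values of $w^\circ$ have an irrational ratio. It fails if there are only two covariate groups. When $G=d\mathbb Z$ with $d>0$, the members of $\mathcal H$ fix all multiples of $d/2$ and are otherwise unrestricted on $(0,d/2)$. Given the scale, the data then locate each $A_i^\circ$ between consecutive multiples of $d/2$.

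## 2.3 Parametric Homophily Setting

**Assumption 1a** (Linear Homophily)**.** *We have $w(x,y)=W(x,y)'\beta_0$, where $W:\mathcal X^2\to\mathbb R^k$ is known, symmetric, continuous and zero on the diagonal, and its values span $\mathbb R^k$.*

**Theorem 2 (Identification under Parametric Homophily).** *Under Assumptions 1a and 2–4, the sharp identified set for $\beta_0$ is $\{c\beta_0:c>0\}$. If $k\ge2$, then for Lebesgue-almost every $\beta_0$ the sharp identified set for $(\beta_0,A,q)$ is*
$$\{(c\beta_0,\ cA+a_0,\ cq+2a_0):a_0\in\mathbb R,\ c>0\}.$$

No component of $W$ needs to be continuously distributed or to have large support.

# 3 Normalization

Replacing $(w,A,U)$ by $(cw+b_0,\ cA+a_0,\ cU+2a_0+b_0)$ leaves the network and Assumptions 1–4 unchanged. The set (3) is therefore always contained in the identified set. Following Gao (2020), we use the two location constants to impose
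$$\theta=0,\qquad q_{\tau_0}=0\tag{5}$$
on every structure, and we drop the superscript $\circ$. His interquantile scale normalization is unavailable when $T$ is a single point, so we leave the scale free.

Because the shock distribution can depend on types, there are also nonlinear transformations that leave the network unchanged.

**Lemma 1** (Relabeling of Fixed Effects)**.** *Suppose Assumptions 1, 2(i), 3 and 4 hold. Let $\gamma_x$, $x\in\mathcal X$, be a measurable family of increasing homeomorphisms of $\mathbb R$. For types $z=(x,a,\xi)$ and $z'=(y,b,\xi')$, write $w=w(x,y)$ and*
$$h_{z,z'}(u)=w+\tfrac12\big[\gamma_x(a)+\gamma_y(u-w-a)+\gamma_y(b)+\gamma_x(u-w-b)\big].$$
*Then $\tilde w=w$, $\tilde A_i=\gamma_{X_i}(A_i)$ and $\tilde U_{ij}=h_{Z_i,Z_j}(U_{ij})$ generate the same network and satisfy the same four assumptions. The new conditional quantiles are $h_{z,z'}(Q_\tau(z,z'))$.*

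*Proof.* Take $\tilde\xi_i=Z_i$. The map $h_{z,z'}$ is an increasing homeomorphism, is symmetric in the types, and sends $w+a+b$ to $w+\gamma_x(a)+\gamma_y(b)$. All the claims follow. □

# 4 Proof of Main Results

Fix an equivalent pair. Subsection 4.1 shows that both members place each index on the same side of each restricted quantile. Subsection 4.2 derives further thresholds from paths. Subsections 4.3 and 4.4 use them to identify $(w,q)$ and $A$, and Subsection 4.5 proves sharpness.

For later use, Subsections 4.1 and 4.2 replace Assumption 2(ii) in both members by the weaker condition
$$|Q_\tau(z,z')-q_\tau|\le\varepsilon\quad\text{for all }z,z'\text{ and }\tau\in T.\tag{6}$$
Theorem 1 needs only $\varepsilon=0$.

## 4.1 Identification of Linking Probabilities and Index Signs

Write $p_{ij}=p(Z_i,Z_j)=F(s_{ij}\mid Z_i,Z_j)$. The following fact is known, and we include a proof that needs no smoothness.

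**Lemma 2.** *Almost surely, $p_{ij}=\tilde p_{ij}$ for all $i\neq j$.*

*Proof.* Let $\mathcal G$ be the completed $\sigma$-field generated by all links other than $D_{12}$. We show that $p_{12}$ is $\mathcal G$-measurable. Since $\mathbb E[D_{12}\mid\mathcal G,Z]=p_{12}$, this gives $p_{12}=\mathbb E[D_{12}\mid\mathcal G]$. The same holds for $\tilde p_{12}$ and for every other pair.

Let $\mathcal K$ be the integral operator with kernel $p$ on $L^2$ of the type distribution. It is self-adjoint and Hilbert–Schmidt, and its eigenvalues satisfy $\sum_r\mu_r^2\le1$. Let $p^{(m)}$ be the kernel of $\mathcal K^m$.

For $m\ge2$, split the individuals $3,4,\dots$ into blocks of size $m-1$. For each block, multiply the $m$ link indicators along the path from 1 through that block to 2. Given $(Z_1,Z_2)$, these products are i.i.d. with mean $p^{(m)}(Z_1,Z_2)$. By the strong law, this mean is $\mathcal G$-measurable.

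The polynomial $f_n(t)=t-t(1-t^2)^n$ contains only powers of degree at least three. Hence the kernel of $f_n(\mathcal K)$, evaluated at $(Z_1,Z_2)$, is $\mathcal G$-measurable. Its mean squared distance from $p_{12}$ is $\sum_r\mu_r^2(1-\mu_r^2)^{2n}$, which tends to zero. □

For any CDF, $F(u)\ge\tau$ holds exactly when $u$ is at least the $\tau$-quantile. When $\varepsilon=0$, Lemma 2 therefore gives
$$s_{ij}\ge q_\tau\iff p_{ij}\ge\tau\iff\tilde s_{ij}\ge\tilde q_\tau.\tag{7}$$

For $\eta\ge0$, write $u\sim_\eta\tilde u$ if
$$u>\eta\ \Rightarrow\ \tilde u\ge-\eta\qquad\text{and}\qquad u<-\eta\ \Rightarrow\ \tilde u\le\eta.$$
This relation is preserved under limits and under increases in $\eta$. It implies $\kappa u\sim_{|\kappa|\eta}\kappa\tilde u$ for real $\kappa$. Under (6), the reasoning behind (7) gives
$$s_{ij}-q_\tau\sim_\varepsilon\tilde s_{ij}-\tilde q_\tau.\tag{8}$$
We often use the following *squeeze*: if $u+t\sim_0\tilde u+ct$ for values of $t$ approaching $-u$ from both sides, then $\tilde u=cu$.

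From now on we fix a realization on which Lemma 2 holds and every open set meeting the support of $(X_i,A_i)$ contains infinitely many individuals, and likewise for $(X_i,\tilde A_i)$. Almost every realization qualifies.

Call $(x,a,\tilde a)\in\mathcal X\times\mathbb R^2$ a *limit profile* if it is the limit of $(X_i,A_i,\tilde A_i)$ along a sequence of distinct individuals. A *profile* is either a limit profile or the triple of an individual. Limit profiles let us compare equal covariate values without conditioning on null events.

**Lemma 3.**

*(i) For every $(x,a)\in\mathcal X\times\mathbb R$ there is a limit profile $(x,a,\tilde a)$.*

*(ii) For every profile $(x,a,\tilde a)$, every limit profile $(y,b,\tilde b)$ and every $\tau\in T$,*
$$w(x,y)+a+b-q_\tau\ \sim_\varepsilon\ \tilde w(x,y)+\tilde a+\tilde b-\tilde q_\tau.$$

*Proof.* For (i), take distinct $i_n$ with $(X_{i_n},A_{i_n})\to(x,a)$. Choose individuals $j,l$ with $w(x,X_j)+a+A_j>\varepsilon$ and $w(x,X_l)+a+A_l<-\varepsilon$. For large $n$, (8) gives
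$$-\varepsilon-\tilde w(X_{i_n},X_j)-\tilde A_j\ \le\ \tilde A_{i_n}\ \le\ \varepsilon-\tilde w(X_{i_n},X_l)-\tilde A_l.$$
Thus $\tilde A_{i_n}$ is bounded and has a convergent subsequence. For (ii), take limits in (8) along pairs of distinct individuals. □

## 4.2 Identification of New Thresholds from Three-Step Paths

Call $(t,\tilde t)$ an *$\eta$-threshold at $x$* if
$$a+a'+t\ \sim_\eta\ \tilde a+\tilde a'+\tilde t$$
for all profiles $(x,a,\tilde a)$ and $(x,a',\tilde a')$, which may coincide. A *signed sum* is a sum with coefficients $\pm1$, with repetitions allowed.

**Lemma 4** (Three-Step Paths)**.** *Let $t$ be a signed sum of $m$ contrasts $v(x;\cdot)$ from (2), and let $\tilde t$ be the same sum formed from $(\tilde w,\tilde q)$. Then $(t,\tilde t)$ is a $(6m+3)\varepsilon$-threshold at $x$.*

*Proof.* We first show that a single contrast $v=v(x;y,y',\tau)$ gives a $3\varepsilon$-threshold. Suppose $a+a'+v=3e$ with $e>\varepsilon$. By Lemma 3(i), there are limit profiles $(y,b,\tilde b)$ and $(y',b',\tilde b')$ with
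$$w(x,y)+a+b=e,\qquad w(x,y')+a'+b'=e.$$
These choices give $w(y,y')+b+b'-q_\tau=-e$. Lemma 3(ii) yields
$$\tilde w(x,y)+\tilde a+\tilde b\ge-\varepsilon,\qquad \tilde w(x,y')+\tilde a'+\tilde b'\ge-\varepsilon,\qquad \tilde w(y,y')+\tilde b+\tilde b'-\tilde q_\tau\le\varepsilon.$$
Adding the first two inequalities and subtracting the third gives $\tilde a+\tilde a'+\tilde v\ge-3\varepsilon$. If $e<-\varepsilon$, the same argument gives $\tilde a+\tilde a'+\tilde v\le3\varepsilon$. In particular, taking $y=y'=x$ and $\tau=\tau_0$ shows that $(0,0)$ is a $3\varepsilon$-threshold.

Next, let $(t_r,\tilde t_r)$ be an $\eta_r$-threshold at $x$ for $r=1,2,3$, and put $\eta=\eta_1+\eta_2+\eta_3$. We claim that $(t_1-t_2+t_3,\ \tilde t_1-\tilde t_2+\tilde t_3)$ is an $\eta$-threshold. Suppose $a+a'+t_1-t_2+t_3=\eta+3e$ with $e>0$. Choose profiles $(x,b,\tilde b)$ and $(x,b',\tilde b')$ with
$$a+b+t_1=\eta_1+e,\qquad a'+b'+t_3=\eta_3+e.$$
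Then $b+b'+t_2=-\eta_2-e$. The three implied inequalities combine as before to give $\tilde a+\tilde a'+\tilde t_1-\tilde t_2+\tilde t_3\ge-\eta$. The opposite case is symmetric.

Since $t+v=t-0+v$ and $t-v=t-v+0$, each additional contrast raises the tolerance by at most $6\varepsilon$. The lemma follows by induction from $m=0$. □

## 4.3 Identification of the Homophily Function $w$ and the Quantiles $q$

Let $\varepsilon=0$ for the rest of Section 4. Let $H\subset\mathbb R^2$ be the group generated by the pairs $(v,\tilde v)$ of contrasts based at $x$. It does not depend on $x$, because both structures satisfy
$$v(x';y,y',\tau)=v(x;y,y',\tau)-v(x;x',y,\tau_0)-v(x;x',y',\tau_0)+v(x;x',x',\tau_0).$$
Its first coordinates form $G$. Applying Lemma 4 with individual $i$ at both ends gives
$$2A_i+t\ \sim_0\ 2\tilde A_i+\tilde t\qquad\text{for all }i\text{ and all }(t,\tilde t)\in H.\tag{9}$$

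Apply (9) to $n(t,\tilde t)$, divide by $n$, and let $n\to\infty$. This shows that $t\tilde t\ge0$ on $H$. If $H$ contained two linearly independent vectors, their rational combinations would be dense in $\mathbb R^2$, and some integer combination would have $t\tilde t<0$. Hence $H$ lies on a line through the origin.

If $(t,0)\in H$ with $t\ne0$, applying (9) to large positive and negative multiples forces $\tilde A_i=0$ for all $i$. This contradicts Assumption 4. By symmetry, $H$ contains no $(0,\tilde t)$ with $\tilde t\ne0$. Therefore
$$H=\{(t,ct):t\in G\}\quad\text{for some }c>0,\tag{10}$$
where we take $c=1$ if $H=\{0\}$.

Finally, $2w(x,y)=v(x;y,y,\tau_0)$ and $q_\tau=v(x;x,x,\tau)$. Thus (10) gives $\tilde w=cw$ and $\tilde q=cq$, which proves Theorem 1(i).

These two identities also show that $2G_0\subseteq G\subseteq G_0$, where $G_0$ is the group generated by the values of $w$ and $q$. A subgroup of $\mathbb R$ is either dense or cyclic. So $G$ is dense exactly when $(w,q)$ is non-lattice.

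## 4.4 Identification of the Fixed Effects $A$

Rescale the second structure so that $c=1$.

**Non-lattice case.** Since $G$ is dense, (9), (10) and the squeeze give $\tilde A_i=A_i$ for every $i$. Also, $\mathcal H$ contains only the identity, because its members are continuous and fix every point of $G$.

**Lattice case.** Now $G=d\mathbb Z$ for some $d\ge0$. The continuous function $w$ takes values in $(d/2)\mathbb Z$, so it is locally constant. Put
$$B_i=A_i+w(X_i,x_0),\qquad\tilde B_i=\tilde A_i+w(X_i,x_0).$$
Suppose $B_i<B_j$. Choose a third individual $l$ with $-B_j<A_l<-B_i$, and with $X_l$ so close to $x_0$ that $w(X_i,X_l)=w(X_i,x_0)$ and $w(X_j,X_l)=w(X_j,x_0)$. Then $s_{il}<0<s_{jl}$, and (7) gives
$$\tilde B_i+\tilde A_l<0\le\tilde B_j+\tilde A_l.$$
Thus $\tilde B_i<\tilde B_j$. The converse holds by symmetry.

Both $\{B_i\}$ and $\{\tilde B_i\}$ are dense in $\mathbb R$. The order isomorphism $B_i\mapsto\tilde B_i$ therefore extends to an increasing homeomorphism $\gamma$ of $\mathbb R$, and (4) holds.

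It remains to show that $\gamma\in\mathcal H$. Every $(x_0,a,\gamma(a))$ is a limit profile, so Lemma 4 gives
$$a+a'+t\ \sim_0\ \gamma(a)+\gamma(a')+t\qquad(t\in G).$$
Letting $a'\to-a-t$ from both sides yields $\gamma(a)+\gamma(-a-t)+t=0$. The case $t=0$ shows that $\gamma$ is odd, and the general case then gives $\gamma(a+t)=\gamma(a)+t$.

## 4.5 Sharpness of the Identified Set

Take $\gamma\in\mathcal H$, write $f(x)=w(x,x_0)$, and apply Lemma 1 with
$$\gamma_x(a)=\gamma(a+f(x))-f(x).$$
For given $x,y$, the number $v=f(x)+f(y)-w(x,y)$ lies in $G$. Hence, for $t\in G$,
$$w(x,y)+\gamma_x(a)+\gamma_y\big(t-w(x,y)-a\big)=-v+\gamma\big(a+f(x)\big)+\gamma\big(t+v-a-f(x)\big)=t.$$
So $h_{z,z'}$ fixes every point of $G$, and in particular every $q_\tau$. The new structure thus satisfies Assumption 2(ii). Combined with the affine transformations of Section 3, this proves Theorem 1(iii).

In the non-lattice case, (4) reduces to (3). In the lattice case $\mathcal H$ has a non-affine member: take $\gamma(a)=a+\frac d{4\pi}\sin(2\pi a/d)$ if $d>0$, and $\gamma(a)=a^3$ if $d=0$. Individuals with $X_i$ near $x_0$ then have $\tilde A_i=\gamma(A_i)$, and their fixed effects are dense. The resulting triple lies outside (3), which proves Theorem 1(ii). □

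## 4.6 Identification of the Homophily Parameter $\beta_0$

Under Assumption 1a, Theorem 1(i) gives $W(x,y)'(\tilde\beta_0-c\beta_0)=0$ for all $x,y$. Hence $\tilde\beta_0=c\beta_0$, and every $c>0$ is attained by rescaling.

If $k\ge2$, take two linearly independent values $W_1,W_2$ of $W$. The ratio $W_1'\beta_0/W_2'\beta_0$ is well defined and irrational outside a countable union of hyperplanes. Theorem 1(ii) then applies, with $b_0=0$ because $\theta=\tilde\theta=0$. This proves Theorem 2. □

# 5 Extensions

## 5.1 Approximate Quantile Independence

An exact quantile restriction may be doubted, and rational and irrational ratios of homophily effects can be arbitrarily close. A quantitative version of Theorem 1 addresses both points.

Let $T=\{\tau_0\}$. Fix the scale by setting $w(x^*,y^*)=-1$ at a given pair of covariate values; the value $+1$ is treated in the same way. Let $\mathcal M_\varepsilon$ be the class of structures with this normalization and $\theta=0$ that satisfy Assumptions 1, 2(i), 3 and 4, and have $|Q_{\tau_0}(z,z')|\le\varepsilon$ for all $z,z'$.

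Let $L_m$ be the set of signed sums of at most $m$ values of the true $w$, with $L_0=\{0\}$. Define
$$r_m=\max_{u\in[0,1]}\operatorname{dist}(u,L_m),\qquad\rho(\varepsilon)=\min_{m\ge0}\,(m\varepsilon+r_m).$$
Longer paths give a finer grid of thresholds but accumulate more error, and $\rho$ balances the two.

**Theorem 3 (Exact Order of the Identified Set).** *Suppose the true $w$ satisfies $|w|\le M$. There is a constant $C$, depending only on $M$, such that the following hold for $0<\varepsilon\le1/C$.*

*(i) Every equivalent pair in $\mathcal M_\varepsilon$ satisfies*
$$\sup|\tilde w-w|\le C\varepsilon,\qquad|\tilde A_i-A_i|\le C\big(\rho(\varepsilon)+\varepsilon|A_i|\big)\quad\text{for all }i.$$

*(ii) If the truth is in $\mathcal M_{\varepsilon/2}$, there is an equivalent structure in $\mathcal M_\varepsilon$ with*
$$\sup_{i:\,|A_i|\le1}|\tilde A_i-A_i|\ge\rho(\varepsilon)/16.$$

**Corollary 1.** *As $\varepsilon\to0$:*

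*(a) If the range of $w$ contains a nondegenerate interval, then $\rho(\varepsilon)\asymp\varepsilon$.*

*(b) If $\mathcal X$ has $K\ge2$ points and $\nu=K(K-1)/2$, then $\rho(\varepsilon)\ge\frac12\,3^{1-\nu}\varepsilon^{1-1/\nu}$ for every $w$. For Lebesgue-almost every choice of the $\nu-1$ free values of $w$, we have $\rho(\varepsilon)=\varepsilon^{1-1/\nu+o(1)}$.*

Appendix A proves both results. Homophily is always determined to order $\varepsilon$. For fixed effects, the generic exponent is $0$ with two groups, $2/3$ with three and $5/6$ with four.

## 5.2 Bounded Support of Fixed Effects

We return to the exact restriction and keep the normalization (5).

**Assumption 4′** (Interval Support)**.** *For every $x$, the support of $A_i$ given $X_i=x$ is the closure $\bar I$ of one unknown open interval $I\ne\mathbb R$ that contains $0$.*

The condition $0\in I$ says that pairs with equal covariates occur on both sides of the restricted quantile. Let $J=(-\lambda,\lambda)$ be the largest symmetric interval in $I$. Call $x,y$ *close* if $|w(x,y)|<\lambda/3$.

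**Assumption 5** (Overlap)**.** *(i) Any two points of $\mathcal X$ are joined by a finite chain of close pairs, and the values of $w$ on close pairs generate a dense subgroup of $\mathbb R$. (ii) For every $x$, the set $J-w(x,\mathcal X)$ is an interval.*

Assumption 5 holds whenever $\mathcal X$ is connected and $w$ is not constant, however short $I$ is. Indeed, the chain classes are then open, and the ranges of $w$ and $w(x,\cdot)$ are intervals containing zero. It also holds for arbitrary $\mathcal X$ if $w$ is non-lattice and $|w|<\lambda/3$.

Define the open set
$$P_x=\{a\in I:\ w(x,y)+a+b=0\text{ for some }y\in\mathcal X,\ b\in I\}.$$
Individual $i$ is *pivotal* if $A_i\in P_{X_i}$. A covariate pair $(x,y)$ is *pivotal* if $-w(x,y)\in I+I$.

**Theorem 4 (Identification under Bounded Support).** *Let the truth satisfy Assumptions 1–3, 4′ and 5.*

*(i) For every equivalent structure satisfying Assumptions 1–3, there is $c>0$ such that $\tilde A_i=cA_i$ for all pivotal individuals and $\tilde w=cw$ on all pivotal pairs.*

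*(ii) Let $T=\{\tau_0\}$. Let $(\gamma_x)$ be any measurable family of increasing homeomorphisms of $\bar I$, with $\gamma_x$ the identity on $P_x$. Let $\psi$ be any increasing homeomorphism of $\mathbb R$ that is the identity on $-(I+I)$. Then some equivalent structure satisfying Assumptions 1–3 and 4′ has $\tilde w=\psi\circ w$ and $\tilde A_i=\gamma_{X_i}(A_i)$.*

Appendix B contains the proof. Part (i) shows that identification does not rely on extreme fixed effects. Part (ii) shows that, boundary points aside, one quantile cannot point identify values outside the pivotal region. Under full independence one can go further (Gao, 2020, Appendix F).

## 5.3 Unknown Coupling of Fixed Effects

If independence is retained, the non-lattice condition can instead replace additivity of the fixed effects. Consider
$$D_{ij}=\mathbf 1\{w(X_i,X_j)+\phi(A_i,A_j)\ge U_{ij}\}.\tag{11}$$
Here $\phi$ is unknown, symmetric and continuous, and each $\phi(\cdot,b)$ is an increasing bijection of $\mathbb R$. The shocks are i.i.d. and independent of the types, with an unknown continuous and strictly increasing CDF $F$. We normalize only $\theta=0$.

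**Proposition 1** (Identification with Unknown Coupling)**.** *Under Assumptions 1, 3 and 4, the equivalent structures in (11) are exactly those with*
$$\tilde w=cw,\qquad\tilde A_i=g(A_i),\qquad\tilde\phi(g(a),g(b))=h(\phi(a,b)),\qquad\tilde F=F\circ h^{-1},$$
*where $c>0$, $g$ and $h$ are increasing homeomorphisms of $\mathbb R$, and $h(u+t)=h(u)+ct$ for all $u$ and every value $t$ of $w$. Hence $w$, $F$ and all $\phi(A_i,A_j)$ are identified up to location and scale if and only if $w$ is non-lattice.*

*Proof.* Put $h=\tilde F^{-1}\circ F$. The proof of Lemma 2 applies to (11) and gives
$$h\big(w(X_i,X_j)+\phi(A_i,A_j)\big)=\tilde w(X_i,X_j)+\tilde\phi(\tilde A_i,\tilde A_j).$$
Solving this with $j=1$ gives $\tilde A_i=g(X_i,A_i)$ for $i\ge2$, where $g$ is continuous and each $g(x,\cdot)$ is an increasing homeomorphism. By density, for all $x,y,a,b$,
$$h\big(w(x,y)+\phi(a,b)\big)=\tilde w(x,y)+\tilde\phi\big(g(x,a),g(y,b)\big).$$
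Comparing the two displays at the pair $(1,2)$ gives $\tilde A_1=g(X_1,A_1)$ as well.

Setting $x=y$ and $a=b$ shows that $g$ does not depend on $x$. Setting only $x=y$ gives the formula for $\tilde\phi$. As $\phi$ is onto, we obtain $h(u+w(x,y))=h(u)+\tilde w(x,y)$ for all $u$.

It follows that $h(u+t)=h(u)+\tilde t$ on the group generated by the pairs $(w(x,y),\tilde w(x,y))$. So $t$ and $\tilde t$ always have the same sign, and the argument of Subsection 4.3 gives $\tilde t=ct$ for some $c>0$. Conversely, any such $(c,g,h)$ is realized by $\tilde U_{ij}=h(U_{ij})$.

If $w$ is non-lattice, $h$ is affine on a dense set and therefore everywhere. Otherwise, the sine example in Subsection 4.5 gives a non-affine $h$. □

Gao (2020, Appendix C.4) asks whether, for *known* $\phi$, point identification fails only when $\phi$ is periodic translatable or periodic homogeneous. These terms mean that, for some bijection $g$, the function $\phi(g(\cdot),g(\cdot))$ equals $\phi+b_0$ with $b_0>0$, or $c\phi$ with $c>1$, respectively.

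Proposition 1 answers this for non-lattice $w$. Identification fails exactly when $\phi(g(\cdot),g(\cdot))=c\phi+b_0$ for some bijection $g$ and some $(c,b_0)\ne(1,0)$ with $c>0$; such a $g$ is necessarily increasing. After inverting $g$ if needed, the case $c=1$ is periodic translatability of $\phi$. The case $c\ne1$ is periodic homogeneity of $\phi+b_0/(c-1)$. The answer is therefore yes, once a constant may be added to $\phi$.

# 6 Conclusion

Identification of the dyadic index model does not require identically distributed shocks. With full support, one conditional quantile identifies homophily, and it identifies every fixed effect exactly when homophily is non-lattice. The conclusion is stable under small violations of the restriction, and it extends to the pivotal region when fixed effects are bounded.

Our results concern identification in a dense network without link externalities. We have not treated sparse networks or estimation. Relation (7) suggests a maximum score estimator of $(w,A)$, whose rate of convergence remains to be determined.

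# Appendix

## A Approximate Quantile Independence

### Proof of Theorem 3(i)

Suppress $\tau_0$ in (2). For any $x$,
$$2w(y,y')=v(x;y,y)+v(x;y',y')-2v(x;y,y'),$$
which is a signed sum of four contrasts. Let $t$ be a signed sum of at most $m$ values of $w$, and $\tilde t$ the corresponding sum for $\tilde w$. Applying Lemma 4 to $-2t$ and halving gives
$$A_i-t\ \sim_{(12m+2)\varepsilon}\ \tilde A_i-\tilde t.\tag{12}$$

*Homophily.* Take $t=nw(x,y)-k$ for integers $n>0$ and $k$. By the scale normalization, this is a signed sum of $n+|k|$ values, with $\tilde t=n\tilde w(x,y)-k$. Divide (12) by $-n$, and let $n\to\infty$ with $k/n\to u$. For every real $u$ we obtain
$$w(x,y)-u\ \sim_{12(1+|u|)\varepsilon}\ \tilde w(x,y)-u.$$
Suppose $13(M+2)\varepsilon\le1$, and take $u=w(x,y)\pm13(M+2)\varepsilon$. Then $1+|u|\le M+2$, and the two choices give $|\tilde w-w|\le C_1\varepsilon$ with $C_1=25(M+2)$.

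*Fixed effects.* Suppose also that $\varepsilon\le1/60$. Let $m$ attain $\rho(\varepsilon)$, and put $E=\rho(\varepsilon)+\varepsilon|A_i|$. Since $r_0=1$, we have $E\ge\rho(\varepsilon)\ge\varepsilon$.

Let $u=A_i+60E$. Approximate its fractional part from $L_m$ and add its integer part. This gives a signed sum $t$ of $m'\le m+|u|+1$ values with $|t-u|\le r_m+\varepsilon\le2E$. Moreover,
$$m'\varepsilon\le(m\varepsilon+\varepsilon|A_i|)+60\varepsilon E+\varepsilon\le3E.$$
The tolerance in (12) is thus at most $38E$, while $A_i-t\le-58E$. Therefore
$$\tilde A_i\le\tilde t+38E\le t+3C_1E+38E\le A_i+(100+3C_1)E.$$
The choice $u=A_i-60E$ gives the corresponding lower bound. □

### Proof of Theorem 3(ii)

Define
$$\delta(u)=\min_{m\ge0}\{m\varepsilon+\operatorname{dist}(u,L_m)\}.$$
This function is even and 1-Lipschitz, and $\delta(0)=0$. For any value $t$ of $w$ we have $L_m\pm t\subseteq L_{m+1}$, so $|\delta(u+t)-\delta(u)|\le\varepsilon$.

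Let $u^*$ maximize $\delta$ on $[0,1]$, with value $\delta^*$. For $m=\lfloor\delta^*/\varepsilon\rfloor$ we have $r_m\le\delta^*$. Hence $\rho(\varepsilon)\le2\delta^*$. Put
$$\zeta(a)=\tfrac18\big[\delta(a+u^*/2)-\delta(a-u^*/2)\big].$$
Then $\zeta$ is odd and $\frac14$-Lipschitz, and $|\zeta(a+t)-\zeta(a)|\le\varepsilon/4$ for every value $t$ of $w$.

Apply Lemma 1 with $\gamma_x(a)=a+\zeta(a)$. In its notation,
$$|h_{z,z'}(u)-u|=\tfrac12\big|\zeta(a)-\zeta(a+w-u)+\zeta(b)-\zeta(b+w-u)\big|\le\tfrac14(\varepsilon+|u|).$$
A quantile of absolute value at most $\varepsilon/2$ is therefore mapped to one of absolute value at most $7\varepsilon/8$. So the new structure lies in $\mathcal M_\varepsilon$.

Finally, $\zeta(u^*/2)=\delta^*/8\ge\rho(\varepsilon)/16$. The claim follows because the $A_i$ are dense. □

### Proof of Corollary 1

In case (a), $L_2$ contains a neighborhood of zero. Hence $r_m=0$ for some fixed $m$, and $\varepsilon\le\rho(\varepsilon)\le m\varepsilon$.

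In case (b), write $n=\nu-1$ and let $\alpha\in\mathbb R^n$ collect the free values. Modulo 1, the set $L_m$ has at most $(2m+1)^n$ points, so $r_m\ge\frac12(2m+1)^{-n}$. Considering $m\ge\varepsilon^{-1/\nu}$ and $m<\varepsilon^{-1/\nu}$ separately gives the lower bound.

The upper bound is immediate for $n=0$. For $n\ge1$ it rests on a classical type of Diophantine estimate (see Cassels, 1957), which we prove directly. Fix $\eta\in(0,1)$, take $m$ large, and put $\ell=m^{-n+\eta}$.

Let $(\alpha,u)$ be uniform modulo 1. The points $k\cdot\alpha-u$, for $k\in\{1,\dots,m\}^n$, are uniform and pairwise independent on the circle. By Chebyshev's inequality, the probability that none is within $\ell$ of zero is at most $m^{-\eta}$. By Markov's inequality, the $\ell$-neighborhood of $\{k\cdot\alpha\}$ then has measure above $1/2$, except for a set of $\alpha$ of measure at most $2m^{-\eta}$. By the Borel–Cantelli lemma, for almost every $\alpha$ this holds for all large $m$ that are powers of two.

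A subset of the circle with measure above $1/2$, added to itself, covers the circle. So each $u\in[0,1]$ is within $2\ell$ of some $k\cdot\alpha+k_0$ with integer coefficients of size $O(m)$. Thus $r_{C'm}\le2m^{-n+\eta}$ for an integer $C'$ depending on $\alpha$. Taking $m\asymp\varepsilon^{-1/\nu}$ gives $\rho(\varepsilon)=O(\varepsilon^{1-(1+\eta)/\nu})$. Now let $\eta\to0$ along a sequence. □

## B Bounded Support of Fixed Effects

### Proof of Theorem 4(i)

Relation (7) and Lemma 3(ii) use no support condition. The proof of Lemma 3(i) applies whenever $a\in P_x$, and $J\subseteq P_x$ for every $x$. Put $J'=(-2\lambda/3,2\lambda/3)$.

*Step 1: Moves inside $J$.* For limit profiles $(x,a,\tilde a)$ and $(y,b,\tilde b)$ with $a,b\in J$, and for $\sigma=\pm1$, we claim that
$$b-a-\sigma w(x,y)\ \sim_0\ \tilde b-\tilde a-\sigma\tilde w(x,y).\tag{13}$$
Write $w=w(x,y)$ and suppose the left side is negative.

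- If $\sigma=1$, take a limit profile $(y,e,\tilde e)$ with $e\in J$ and $-a-w<e<-b$. Lemma 3(ii) gives $\tilde w+\tilde a+\tilde e\ge0\ge\tilde b+\tilde e$.
- If $\sigma=-1$, take a limit profile $(x,e,\tilde e)$ with $e\in J$ and $-a<e<-b-w$. Lemma 3(ii) gives $\tilde a+\tilde e\ge0\ge\tilde w+\tilde b+\tilde e$.

In both cases the right side of (13) is nonpositive. Exchanging the two profiles and reversing $\sigma$ handles a positive left side.

Now take a walk $x=y_0,\dots,y_m=y$ and a sum $t=\sum_r\sigma_rw(y_{r-1},y_r)$, with $\tilde t$ defined likewise. Suppose that $a$ plus each partial sum lies in $J$. Then
$$b-a-t\ \sim_0\ \tilde b-\tilde a-\tilde t.\tag{14}$$
To see this, suppose $b-a-t\ne0$. For $0<r<m$, take a limit profile at $y_r$ whose fixed effect is $a$ plus the $r$th partial sum plus $r\eta$, where $\eta$ is small and has the sign of $b-a-t$. At every step the left side of (13) has this same sign. Summing the resulting inequalities gives (14).

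*Step 2: Shifts inside $J'$.* Let $H'$ be the group generated by $(2w(y,y'),2\tilde w(y,y'))$ over close pairs. We claim that (14) holds for two limit profiles at the same $x$ whenever $(t,\tilde t)\in H'$, $a,a+t\in J'$ and $b\in J$.

To add a generator or its negative, walk from $x$ to $y$ through close pairs. Choose each sign to oppose the current partial sum, which then stays in $(-\lambda/3,\lambda/3)$. Next go from $y$ to $y'$ and back, with the same sign both times. Then retrace the walk to $x$ with reversed signs. The net shift is $\pm(2w(y,y'),2\tilde w(y,y'))$. If the positions before and after this excursion lie in $J'$, all intermediate positions lie in $J$.

For a general element of $H'$, order its terms as follows. While terms of both signs remain, use a negative one if the current position is nonnegative, and a positive one otherwise. Each term has size below $2\lambda/3$, so the position stays in $J'$. The remaining terms move it monotonically to $a+t\in J'$. This proves the claim.

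*Step 3: Linearity on $J'$.* Using the same profile twice with $a=b=0$ gives $t\sim_0\tilde t$ whenever $(t,\tilde t)\in H'$ and $t\in J'$. By Assumption 5(i), there is $(t_1,\tilde t_1)\in H'$ with $0<t_1<2\lambda/3$. Put $c=\tilde t_1/t_1\ge0$.

For any $(t,\tilde t)\in H'$ and any integer $n$, choose an integer $k_n$ with $0<nt-k_nt_1\le t_1$. Then $n\tilde t\ge k_n\tilde t_1$. Dividing by $n$ and letting $n\to\pm\infty$ gives $\tilde t=ct$. In particular, $\tilde w=cw$ on close pairs.

The first coordinates of $H'$ are dense. Step 2 and the squeeze therefore give $\tilde b-\tilde a=c(b-a)$ for limit profiles at the same $x$ with $a,b\in J'$. So $\tilde a-ca$ is constant on $J'$. The constant is zero, because $2a\sim_02\tilde a$ by Lemma 3(ii).

*Step 4: Linearity on $J$.* Say that $x$ has *radius* $\ell\le\lambda$ if every limit profile $(x,a,\tilde a)$ with $|a|<\ell$ satisfies $\tilde a=ca$. By Step 3, every $x$ has radius $2\lambda/3$.

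Suppose $x$ has radius $\ell\ge2\lambda/3$ and $y$ is close to $x$. Using (13) with both signs and the squeeze shows that $y$ has radius $\min\{\lambda,\ell+|w(x,y)|\}$. Going back and forth along a close pair with $w\ne0$ gives radius $\lambda$ to that pair. By Assumption 5(i), every $x$ then has radius $\lambda$.

*Step 5: The pivotal region.* Fix $x$ and put $S_y=I\cap(J-w(x,y))\subseteq P_x$. Take any profile $(x,a,\tilde a)$ with $a\in S_y$. Apply Lemma 3(ii) with the limit profiles $(y,b,cb)$ for $b$ near $-w(x,y)-a\in J$. The squeeze gives
$$\tilde a-ca=cw(x,y)-\tilde w(x,y).$$
Thus $\tilde a-ca$ is a well-defined, locally constant function of $a$ on $\bigcup_yS_y$. This union is an interval by Assumption 5(ii), and the function vanishes on $S_x=J$. It therefore vanishes throughout.

The union equals $P_x$. Suppose $\inf I=-\lambda$; the case $\sup I=\lambda$ is symmetric. Any $a\in P_x$ satisfies $-\lambda<a<\lambda-w(x,y)$ for some $y$, so it lies in the interval $J-w(x,\mathcal X)$. We conclude that $\tilde a=ca$ for every profile with $a\in P_x$, including those of pivotal individuals.

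If $(x,y)$ is pivotal, choose $a,b\in I$ with $w(x,y)+a+b=0$. Then $a\in P_x$ and $b\in P_y$. Varying $b$ in Lemma 3(ii) and using the squeeze gives $\tilde w(x,y)=cw(x,y)$.

Finally, take two individuals with covariates near a common point and fixed effects near $-\lambda/2$. They and their covariate pair are pivotal, and $s_{ij}<0$. By (7), $cs_{ij}=\tilde s_{ij}<0$. Hence $c>0$. □

### Proof of Theorem 4(ii)

We show that $\tilde s_{ij}$ and $s_{ij}$ have the same sign, counting zero as a sign.

If $\gamma_x(a)\ne a$, then $a$ and $\gamma_x(a)$ lie in one open interval $O\subseteq I$ containing no fixed point of $\gamma_x$. This interval is disjoint from $P_x$. For each $y$, the open set $-w(x,y)-O$ is therefore disjoint from $I$, and hence from $\bar I$. So $w(x,y)+a'+b$ has a constant nonzero sign for $(a',b)\in O\times\bar I$. Changing the two fixed effects one at a time thus preserves the sign of the index.

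If $\psi(w)\ne w$, then $w$ and $\psi(w)$ lie strictly on the same side of $-(\bar I+\bar I)$. Changing the homophily effect therefore preserves the sign as well.

Put $\tilde\xi_i=Z_i$ and $\tilde U_{ij}=(\tilde s_{ij}/s_{ij})U_{ij}$, with the ratio equal to one when $s_{ij}=0$. The ratio is a positive symmetric function of the two types. The network is unchanged, and the conditional $\tau_0$-quantile remains zero. The other assumptions are preserved because $\psi$ is continuous with $\psi(0)=0$, and each $\gamma_x$ is a homeomorphism of $\bar I$. □
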